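\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black]{hyperref}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sE}{\mathsf{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Underdamped Langevin Dynamics with Nesterov's Friction:\\
Sharp Convergence Rates beyond $t^{-2}$}
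\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\pi\propto e^{-V}$ be a probability measure on $\R^d$ with $V$ convex and $C^1$, and let $(Q_t,P_t)$ follow underdamped Langevin dynamics with friction $r/t$. For $r=3$, Borkowski and N\"usken bounded the KL divergence of the position by a multiple of $t^{-2}$, the rate of Nesterov's ODE. We prove that for every $r\ge3$ the dynamics started at a point $x$ at time zero satisfies
\[
\KL(\Law(Q_t)\|\pi)\le C_r\min\Big\{\frac{D^2}{t^2},\frac{D^r}{t^r}\Big\},
\qquad D=\mathcal W_2(\delta_x,\pi),
\]
where $C_r$ depends only on $r$. One-dimensional Gaussians attain this bound, up to the constant, for every $D$ and $t$. The worst-case long-time rate from a point under the canonical friction $3/t$ is therefore $t^{-3}$. For each smooth convex $V$ we also find the exact decay exponent of the joint law, in the worst case over starting times and bounded, compactly supported initial densities. It is given by a variational problem over eigenfunctions of the Hamiltonian flow, lies in $[r,4r)$, and equals $r$ if and only if $\pi$ has a Gaussian factor.
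\end{abstract}

\section{Introduction}

Let $\pi(\dd q)=Z^{-1}e^{-V(q)}\dd q$ be a probability measure on $\R^d$ with a convex potential $V$. We study underdamped Langevin dynamics with vanishing friction,
\begin{equation}\label{eq:UL}
\dd Q_t=P_t\dd t,\qquad
\dd P_t=-\nabla V(Q_t)\dd t-\gamma_tP_t\dd t+\sqrt{2\gamma_t}\dd W_t,
\qquad \gamma_t=\frac rt .
\end{equation}
It preserves $\Pi=\pi\otimes\mathcal N(0,I_d)$, and we write $\mu_t=\Law(Q_t,P_t)$. Without the noise, \eqref{eq:UL} is the ODE that Su, Boyd and Cand\`es \cite{SBC} associated with Nesterov's method. Borkowski and N\"usken \cite{BN} recently proved, for $r=3$ and under regularity assumptions on the solution, that
\begin{equation}\label{eq:BN}
\KL(\Law(Q_t)\|\pi)\le
\frac{\tau^2\KL(\Law(Q_\tau)\|\pi)+2\mathcal W_2^2(\Law(Q_\tau),\pi)}{t^2},
\qquad t\ge\tau>0,
\end{equation}
when $P_\tau$ is standard Gaussian and independent of $Q_\tau$. This is the exact counterpart of the bound for the ODE, where the exponent $2$ is optimal.

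We ask whether $2$ is also the right exponent for sampling. Put
\[
D(x)=\mathcal W_2(\delta_x,\pi),\qquad \Psi_r(a)=\min\{a^2,a^r\}.
\]
Our first result shows that from a point $x$ the worst-case exponent is $2$ only up to time $D(x)$, and is $r$ afterwards. The start at the singular time $t=0$ is defined in \eqref{eq:zero}.

\begin{theorem}[The worst-case rate]\label{thm:main}
Let $r\ge3$. There are constants $c_r,C_r>0$, depending only on $r$, with the following properties.
\begin{enumerate}
\item[i)] Let $V\in C^1(\R^d)$ be convex. The solution to \eqref{eq:UL} started at $x\in\R^d$ at time zero satisfies
\[
\KL(\Law(Q_t)\|\pi)\le\KL(\mu_t\|\Pi)\le C_r\Psi_r\big(D(x)/t\big),\qquad t>0.
\]
\item[ii)] For all $b,t>0$ there are a one-dimensional Gaussian $\pi$ and a starting point $x$ with $D(x)=b$ such that $\KL(\Law(Q_t)\|\pi)\ge c_r\Psi_r(b/t)$.
\end{enumerate}
\end{theorem}

For a start at a positive time, as in \eqref{eq:BN}, the statement takes the following form.

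\begin{theorem}[General initial laws]\label{thm:general}
Let $r\ge3$, let $V\in C^1(\R^d)$ be convex, and let $\mu_\tau=f\Pi$ for some $\tau>0$. Set
$B=\max\{\tau,\ \tau\sqrt{\ln_+f(Q_\tau,P_\tau)},\ D(Q_\tau)\}$. Then
\[
\KL(\mu_t\|\Pi)\le C_r\,\E[\Psi_r(B/t)]\le C_r\frac{\E[B^r]}{t^r},\qquad t\ge\tau .
\]
\end{theorem}

\begin{corollary}\label{cor:BN}
Let $r=3$ and let $V\in C^1(\R^d)$ be convex. Suppose that $\mu_\tau$ has moments of all orders and a Lebesgue density in $W^{1,1}(\R^{2d})$, and that $\E|\nabla V(Q_\tau)|^2<\infty$. Then $\KL(\mu_t\|\Pi)=O(t^{-3})$.
\end{corollary}

These hypotheses are contained in Assumption 1 of \cite{BN}. Every solution for which \eqref{eq:BN} was established therefore converges a full power of $t$ faster.

We also determine the exponent of an individual target. For smooth $V$, let $\Phi_t$ be the Hamiltonian flow of $H(q,p)=V(q)+\frac12|p|^2$. A \emph{mode} of frequency $\omega\in\R$ is a nonzero, complex-valued $\phi\in L^2(\Pi)$ with mean zero such that $\nabla_p\phi\in L^2(\Pi)$ and $\phi\circ\Phi_t=e^{i\omega t}\phi$ for all $t$. Define
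\begin{equation}\label{eq:lambda}
\lambda(V)=\inf\Big\{\frac{\int|\nabla_p\phi|^2\dd\Pi}{\int|\phi|^2\dd\Pi}:\ \phi\text{ is a mode}\Big\}.
\end{equation}
We say that $\pi$ has a \emph{Gaussian factor} if, in suitable orthonormal coordinates, it is the product of a one-dimensional Gaussian and a measure on $\R^{d-1}$.

\begin{theorem}[The exponent of a given target]\label{thm:exact}
Let $r\ge3$ and let $V\in C^\infty(\R^d)$ be convex.
\begin{enumerate}
\item[i)] Start \eqref{eq:UL} from a point at time zero, or from a bounded, compactly supported density at a time $\tau>0$. Then $\KL(\mu_t\|\Pi)\le t^{-2r\lambda(V)+o(1)}$ as $t\to\infty$.
\item[ii)] For every sufficiently large $\tau$, some bounded, compactly supported initial density gives $\KL(\mu_t\|\Pi)=t^{-2r\lambda(V)+o(1)}$.
\item[iii)] We have $\frac12\le\lambda(V)<2$, and $\lambda(V)=\frac12$ if and only if $\pi$ has a Gaussian factor. If all modes have frequency zero, then $\lambda(V)\ge\frac23$.
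\end{enumerate}
\end{theorem}

\begin{remark}
For $\gamma_t=3/t$, the exponent is thus $3$ for targets with a Gaussian factor, larger than $3$ for all other smooth log-concave targets, and at least $4$ in the absence of oscillating modes. For $V(q)=q^4$ on $\R$ it equals $8$; see Remark \ref{rem:power}. The lower bound in ii) concerns the joint law, and we do not claim it for the position alone.
\end{remark}

\textbf{Outline.} Section \ref{sec:opt} compares these rates with those of the ODE, Section \ref{sec:heur} explains the proof strategy, and Section \ref{sec:related} reviews earlier work. After the preliminaries in Section \ref{sec:prelim}, Section \ref{sec:worst} proves Theorems \ref{thm:main} and \ref{thm:general} and Corollary \ref{cor:BN}, and Section \ref{sec:fixed} proves Theorem \ref{thm:exact}. The Appendix contains the approximation arguments and the proofs of three lemmas.

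\medskip
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Pi)$, the latter linear in its first argument. For matrices, $A:A'=\Tr(A^TA')$. We set $\chi^2(f\Pi\|\Pi)=\|f-1\|^2$, which dominates $\KL(f\Pi\|\Pi)$, and $D_*=\min_xD(x)=(\Tr\operatorname{Cov}\pi)^{1/2}$. The space $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives. Constants $C_r,c_r$ depend only on $r$ and may change from line to line. We have not optimised them.

\subsection{Comparison with convex optimisation on $\R^d$}\label{sec:opt}

For $r\ge3$, the solution to $\ddot q+\frac rt\dot q+\nabla V(q)=0$ started at rest at $x$ satisfies $V(q_t)-V(x^*)\le C_r|x-x^*|^2/t^2$, where $x^*$ is a minimiser \cite{SBC}. No choice of $r$ improves this order, because at each time $t$ it is attained by a quadratic of curvature about $t^{-2}$. The corresponding Gaussian has width about $t$, so this example ceases to be admissible in Theorem \ref{thm:main} once $t$ is much larger than $D(x)$.

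This explains why the rate may change at time $D(x)$, but not why the new exponent is $r$. Even under strong convexity, the general bound for the ODE in \cite{SBC} has exponent $2r/3$, which is again $2$ when $r=3$. The exponent $r$ is that of a fixed quadratic. Theorem \ref{thm:main} says that, with noise, every log-concave target does at least as well as a quadratic.

\subsection{Heuristics for the exponent}\label{sec:heur}

A perturbation $f_t$ of the equilibrium density obeys $\frac{\dd}{\dd t}\|f_t\|^2=-\frac{2r}t\|\nabla_pf_t\|^2$. At large times the friction is weak, and $f_t$ is mostly transported by $\Phi_t$. Components that the flow mixes develop large velocity gradients and disappear, so only modes survive. This suggests \eqref{eq:lambda}.

Reversing the velocity turns a mode of frequency $\omega$ into one of frequency $-\omega$. If $\omega\ne0$ the two are orthogonal, so half of the squared norm is odd in $p$, and the quotient in \eqref{eq:lambda} is at least $\frac12$. If $\omega=0$, convexity forces the mode to have a sizeable component of degree two in $p$, and the quotient is at least $\frac23$.

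\paragraph{Proof roadmap.} Theorem \ref{thm:main} needs a version of this picture that is uniform in $V$ and applies to cold starts. We first prove that $\chi^2$ decays like $t^{-r}$ after time $D_*$. This does not suffice, since $\chi^2$ may be exponentially large or infinite. We next show that by time $D(x)$ the density $\dd\mu_t/\dd\Pi$ has polynomial tails, by applying the Lyapunov function of \cite{BN} to the process conditioned on a rare terminal event. Finally, we split the law into a bounded part, to which the first estimate applies, and a tail, which we feed back into the second. This renewal argument loses nothing in the exponent.

\subsection{Related work}\label{sec:related}

\paragraph{Entropy estimates.} To our knowledge, \eqref{eq:BN} is the best previous rate for \eqref{eq:UL} on general log-concave targets. For constant friction and under a log-Sobolev inequality, Lu \cite{Lu} obtained accelerated entropy decay by differentiating the Wasserstein distance twice; see also \cite{Mon}. Li and Lu \cite{LL} extended that computation to controlled paths and deduced hypercontractivity through a forward--backward interpolation. Section \ref{sec:tails} combines their device with the Lyapunov function of \cite{BN}, and Lemma \ref{lem:acc} is a version of inequalities in \cite{Lu,LL,BN}. We assume no log-Sobolev inequality for $\pi$, and the renewal argument takes the place of hypercontractivity.

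\paragraph{$L^2$ hypocoercivity.} For constant friction $\gamma$, rates of the correct order were proved in \cite{CLW} and, by the method of \cite{DMS}, in \cite{FLL}. Lemma \ref{lem:bochner} is the Bochner estimate familiar from this literature. The best explicit constant we know is due to Ye, Wang and Zhang \cite[Corollary 1]{YWZ}. For convex $V$ and $\gamma\to0$, their rate is asymptotic to $\frac{4-\sqrt7}3\gamma\approx0.45\gamma$. Formally inserting $\gamma=3/t$ would give the exponent $2.71$ for warm starts, although their prefactor prevents a direct concatenation over time intervals. The pairing of a function with its velocity reversal was used in spectral theory by H\'erau, Hitrik and Sj\"ostrand \cite{HHS}. Sun \cite{Sun} combined it with the dissipation of odd functions to bound the resolvent at constant friction. We use this pairing in the time domain.

\paragraph{Diffusion with a large drift.} For elliptic diffusions on bounded domains or compact manifolds, the effect of a large incompressible drift is governed by the $H^1$ first integrals and eigenfunctions of the flow \cite{BHN,CKRZ,FHPS}. Formula \eqref{eq:lambda} is a kinetic analogue of the limiting spectral gap in \cite{FHPS}. Here the noise is degenerate, the state space is unbounded and the equation is time-dependent.

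\section{Assumptions and preliminaries}\label{sec:prelim}

\begin{assumption}
Throughout, $r\ge3$, the potential $V\in C^1(\R^d)$ is convex, and $e^{-V}$ is integrable.
\end{assumption}

The solution started at $x$ at time zero is defined by
\begin{equation}\label{eq:zero}
Q_t=x+\int_0^tP_s\dd s,\qquad
t^rP_t=-\int_0^ts^r\nabla V(Q_s)\dd s+\sqrt{2r}\int_0^ts^{r-1/2}\dd W_s .
\end{equation}
For $V=0$ this gives $P_t\sim\mathcal N(0,I_d)$ at all times. Weak well-posedness is recalled in Appendix \ref{app:approx}.

\paragraph{The propagator.} For $t\ge s>0$, let $U_{t,s}$ send the law at time $s$ to the law at time $t$. We use the same symbol for its action on densities with respect to $\Pi$. It is a contraction on every $L^a(\Pi)$ and does not increase $\KL(\cdot\|\Pi)$. We call $f_t=U_{t,s}f_s$ a \emph{solution}. It satisfies
\begin{equation}\label{eq:FP}
\partial_tf_t=-\A f_t-\gamma_tNf_t,\qquad
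\A=p\cdot\nabla_q-\nabla V\cdot\nabla_p,\qquad
N=\nabla_p^*\nabla_p=-\Delta_p+p\cdot\nabla_p,
\end{equation}
where $\A$ is antisymmetric in $L^2(\Pi)$. For smooth $V$ and $f_s\in L^2(\Pi)$ (see Appendix \ref{app:approx}),
\begin{equation}\label{eq:energy}
\|f_t\|^2+2\int_s^t\gamma_u\|\nabla_pf_u\|^2\dd u=\|f_s\|^2 .
\end{equation}

Call $V$ \emph{regular} if $\nabla V\in C_b^\infty$. The stochastic flow of \eqref{eq:UL} then has bounded derivatives, so the backward Kolmogorov equation preserves $C_b^\infty$. So does \eqref{eq:FP}, which is such an equation with time and velocity reversed. We prove Propositions \ref{prop:warm} and \ref{prop:tails} for regular $V$, and Appendix \ref{app:approx} removes this restriction.

\paragraph{Hermite components.} Let $f^{(n)}$ be the component of $f$ in the eigenspace $\{N=n\}$, and let $f^{(\ge2)}=f-f^{(0)}-f^{(1)}$. The velocity reversal $Rf(q,p)=f(q,-p)$ anticommutes with $\A$ and multiplies $f^{(n)}$ by $(-1)^n$. Since $1-2n\le(-1)^n-4\cdot\mathbf 1_{n\ge2}$ for all integers $n\ge0$,
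\begin{equation}\label{eq:parity}
\|f\|^2-2\|\nabla_pf\|^2\le\langle Rf,f\rangle-4\|f^{(\ge2)}\|^2 .
\end{equation}

\paragraph{Log-concavity and transport.} We use three standard facts, in which $C$ and $c$ are universal.
\begin{enumerate}
\item[(L1)] The Poincar\'e inequality $\Var_\pi(\psi)\le CD_*^2\int|\nabla\psi|^2\dd\pi$ holds \cite{KLS,Bob}.
\item[(L2)] Borell's lemma \cite{Bor} gives $\pi(D>jD_*)\le Ce^{-cj}$ for $j\ge0$.
\item[(L3)] Let $\rho$ be a probability density with finite second moment and entropy. The optimal map $S$ from $\rho$ to $\pi$ is the gradient of a convex function. Its distributional derivative dominates its Alexandrov derivative $\nabla S$, which is positive definite $\rho$-almost everywhere, and
$\int\rho\ln\rho-\int\pi\ln\pi=\int\ln\det\nabla S\dd\rho$ \cite{McC}.
\end{enumerate}

\section{The worst-case rate for log-concave sampling}\label{sec:worst}

\subsection{Decay from a warm start}

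\begin{proposition}[Decay of $\chi^2$]\label{prop:warm}
For every probability measure $\mu$ and all $t\ge s\ge D_*$,
\[
\chi^2(U_{t,s}\mu\|\Pi)\le C_r(s/t)^r\chi^2(\mu\|\Pi).
\]
\end{proposition}

Convexity enters through the following lemma, proved in Appendix \ref{app:lemmas}.

\begin{lemma}[Approximate first integrals]\label{lem:bochner}
Let $V$ be smooth, and let $F\in L^2(\Pi)$ have mean zero and satisfy $\A F\in L^2(\Pi)$. Then, with a universal constant $C$,
\[
\|F^{(0)}\|\le\sqrt2\,\|F^{(2)}\|+CD_*\|(\A F)^{(1)}\| .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:warm}]
Let $V$ be regular and $s\ge D_*$. Let $f_s\in C_b^\infty$ be real with mean zero and $\|f_s\|=1$. We claim that
\begin{equation}\label{eq:dyadic}
2^r\|f_{2s}\|^2\le1+C_r(D_*/s)^{2/3}.
\end{equation}
The product of these factors over $s,2s,4s,\dots$ is bounded by a constant $C_r$. The proposition then follows from the monotonicity of $\|f_t\|$ and density.

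To prove \eqref{eq:dyadic}, put
\[
\ell=(sD_*^2)^{1/3}\le s,\qquad
\bar f_t=\frac1\ell\int_0^\ell f_{t+a}\dd a,\qquad
\varphi(t)=\langle Rf_t,f_t\rangle .
\]
Since $\A$ is antisymmetric and anticommutes with $R$, the transport terms cancel in
\[
\frac{\dd}{\dd a}\langle Rf_{t-a},f_{t+a}\rangle
=(\gamma_{t-a}-\gamma_{t+a})\langle NRf_{t-a},f_{t+a}\rangle .
\]
On a subinterval of $[s,3s]$ of length at most $\ell$, the friction varies by at most $r\ell/s^2$. Moreover $\int_s^{3s}\|\nabla_pf_t\|^2\dd t\le3s/(2r)$ by \eqref{eq:energy}. Hence $|\langle Rf_{t-a},f_{t+a}\rangle-\varphi(t)|\le\ell/s$ whenever $[t-a,t+a]$ is such a subinterval. For $t\in[s,2s]$ this gives
\begin{equation}\label{eq:midpoint}
\frac1{\ell^2}\int_0^\ell\!\!\int_0^\ell\varphi\Big(t+\frac{a+a'}2\Big)\dd a\dd a'
\le\langle R\bar f_t,\bar f_t\rangle+\frac\ell s .
\end{equation}

Averaging \eqref{eq:FP} over $[t,t+\ell]$ shows that $\|(\A\bar f_t)^{(1)}\|\le2/\ell+r/s\le C_r/\ell$. Lemma \ref{lem:bochner} and the inequality $(\sqrt2a+b)^2\le3a^2+3b^2$ yield $\|\bar f_t^{(0)}\|^2\le3\|\bar f_t^{(2)}\|^2+C_rD_*^2/\ell^2$. By Jensen's inequality,
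\begin{equation}\label{eq:slow}
\langle R\bar f_t,\bar f_t\rangle
\le\|\bar f_t^{(0)}\|^2+\|\bar f_t^{(\ge2)}\|^2
\le\frac4\ell\int_0^\ell\|f_{t+a}^{(\ge2)}\|^2\dd a+C_r\frac{D_*^2}{\ell^2}.
\end{equation}

We integrate \eqref{eq:midpoint} and \eqref{eq:slow} against $k(t)=rs^{-r}t^{r-1}\mathbf 1_{[s,2s]}(t)$. This weight has total variation at most $C_r/s$, while $|\varphi|$ and $\|f^{(\ge2)}\|^2$ are bounded by one. Removing the time shifts, which are at most $\ell$, therefore costs at most $C_r\ell/s$. Together with \eqref{eq:energy} and \eqref{eq:parity}, we obtain
\[
2^r\|f_{2s}\|^2-1
=\int k\big(\|f_t\|^2-2\|\nabla_pf_t\|^2\big)\dd t
\le\int k\big(\varphi-4\|f_t^{(\ge2)}\|^2\big)\dd t
\le C_r\Big(\frac\ell s+\frac{D_*^2}{\ell^2}\Big).
\]
Both terms in the last bracket equal $(D_*/s)^{2/3}$.
\end{proof}

\subsection{Tails after a cold start}\label{sec:tails}

\begin{definition}[Size of an initial condition]
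A law $\mu_s$ at time $s>0$ has \emph{size at most $b$} if
\[
b\ge s,\qquad \mu_s\le e^{b^2/s^2}\Pi,\qquad D(q)\le b\quad\mu_s\text{-almost surely}.
\]
A start from $x$ at time $s=0$ has size at most $b$ if $D(x)\le b$. In both cases $b\ge D_*$.
\end{definition}

\begin{proposition}[Tail bound]\label{prop:tails}
There is $\theta>0$, depending only on $r$, such that for every initial condition of size at most $b$ at time $s$, every $T\ge s$ with $T>0$, and every Borel set $A\subset\R^{2d}$,
\begin{equation}\label{eq:tails}
\KL(\mu_T\|\Pi)\le C_r\frac{b^2}{T^2},\qquad
\mu_T(A)\le e^{b^2/T^2}\,\Pi(A)^\theta .
\end{equation}
\end{proposition}

The proof reweights the process by a function of its terminal state. Let $V$ be regular and $0<s<T$. Take $f_s,g\in C_b^\infty$, bounded below by positive constants, with $\int f_s\dd\Pi=\int gf_T\dd\Pi=1$. Define
\[
g_t(z)=\E[g(Q_T,P_T)\mid(Q_t,P_t)=z],\qquad h_t=f_tg_t,\qquad
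u_t=\nabla_p\ln g_t,\qquad\zeta_t=\nabla_p\ln h_t .
\]
From \eqref{eq:FP} and $\partial_tg_t=-\A g_t+\gamma_tNg_t$ we find
\begin{equation}\label{eq:tilted}
\partial_th_t+\A h_t=\gamma_t\nabla_p^*\big(h_t(2u_t-\zeta_t)\big).
\end{equation}
This is the Fokker--Planck equation of \eqref{eq:UL} with the additional force $2\gamma_tu_t$. Write $\E_t$ for integration against $h_t\Pi$, $\rho_t$ for its position marginal, and $S_t$ for the optimal map from $\rho_t$ to $\pi$. Set
\[
\mathcal E_t=\KL(h_t\Pi\|\Pi),\qquad
K_t=\mathcal E_t-\KL(\rho_t\|\pi),\qquad
w_t=\tfrac12\mathcal W_2^2(\rho_t,\pi).
\]
Thus $K_t$ is the average KL divergence of the conditional velocity law from $\mathcal N(0,I_d)$.

\begin{lemma}[Acceleration of the transport distance]\label{lem:acc}
The function $w$ is Lipschitz and semiconcave on $[s,T]$. For almost every $t$,
\[
\dot w_t=\E_t[(q-S_t(q))\cdot p],\qquad |\dot w_t|\le2\sqrt{w_t\mathcal E_t},
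\]
and
\[
\ddot w_t+\gamma_t\dot w_t\le3K_t-\mathcal E_t+2\gamma_t\E_t[(q-S_t(q))\cdot u_t].
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:lemmas}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tails}]
\emph{Step 1: the cost of reweighting.} Let $\Lambda=\ln\sup g\ge0$ and $m_t=(\E_t|u_t|^2)^{1/2}$. Integration by parts in \eqref{eq:tilted} gives
\[
\dot{\mathcal E}_t=\gamma_t\E_t[2u_t\cdot\zeta_t-|\zeta_t|^2],\qquad
\frac{\dd}{\dd t}\E_t[\ln g_t]=\gamma_tm_t^2 .
\]
By Jensen's inequality, $\E_s[\ln g_s]=\int g_s\ln g_s\dd\mu_s\ge0$. Hence
\begin{equation}\label{eq:cost}
\int_s^T\gamma_tm_t^2\dd t\le\Lambda .
\end{equation}

\emph{Step 2: the Lyapunov function.} Put $\eta_t=\frac2t(q-S_t(q))$ and $\widetilde K_t=K_t+\E_t[\eta_t\cdot p+\frac12|\eta_t|^2]$. The latter is the average KL divergence of the conditional velocity law from $\mathcal N(-\eta_t,I_d)$, so it is nonnegative. Consider
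\[
\mathcal L_t=t^2\mathcal E_t+2t\dot w_t+2(r-1)w_t
=t^2\KL(\rho_t\|\pi)+t^2\widetilde K_t+2(r-3)w_t\ \ge\ t^2\widetilde K_t .
\]
For $r=3$ and $g=1$ this is the functional of \cite{BN}. By semiconcavity of $w$, it has bounded variation and the singular part of its derivative is nonpositive. By Lemma \ref{lem:acc}, for almost every $t$,
\[
\dot{\mathcal L}_t=2t\mathcal E_t+t^2\dot{\mathcal E}_t+2t(\ddot w_t+\gamma_t\dot w_t)
\le6tK_t-rt\,\E_t|\zeta_t|^2+2rt\,\E_t[u_t\cdot(\zeta_t+\eta_t)] .
\]
The Gaussian log-Sobolev inequality says that $G_t=\E_t|\zeta_t|^2-2K_t$ is nonnegative. Gaussian integration by parts gives $\E_t[\zeta_t\mid q]=\E_t[p\mid q]$, and so $\E_t|\zeta_t+\eta_t|^2=G_t+2\widetilde K_t$. Using $r\ge3$, we arrive at
\[
\dot{\mathcal L}_t\le-rtG_t+2rt\,m_t\Big(\sqrt{G_t}+\sqrt{2\widetilde K_t}\Big)
\le rt\,m_t^2+2r\,m_t\sqrt{2\mathcal L_t}.
\]
Let $M$ be the essential supremum of $\mathcal L$ on $[s,T]$. Integrating, and using \eqref{eq:cost} and Cauchy--Schwarz, we get $M\le\mathcal L_{s+}+T^2\Lambda+2T\sqrt{r\Lambda M}$. Therefore $M\le2\mathcal L_{s+}+C_rT^2\Lambda$.

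\emph{Step 3: the entropy at time $T$.} Lemma \ref{lem:acc} gives $2t|\dot w_t|\le\frac12t^2\mathcal E_t+8w_t$. Hence $\mathcal L_{s+}\le C_r(s^2\mathcal E_s+w_s)$ and, by continuity of $\mathcal E$ and $w$, $T^2\mathcal E_T\le2M+16w_T$. Also $\frac{\dd}{\dd t}(t^{r-1}w_t)\le\frac12t^{r-2}M$, so $w_T\le w_s+M$. Finally, $\mathcal E_s\le\ln\sup f_s+\Lambda$, and the independent coupling gives $2w_s\le\E_s[D(q)^2]$. Altogether,
\begin{equation}\label{eq:tiltbound}
T^2\KL(g\mu_T\|\Pi)\le C_r\Big(s^2\ln\sup f_s+\int D(q)^2f_sg_s\dd\Pi+T^2\ln\sup g\Big).
\end{equation}

This extends to all bounded nonnegative $f_s,g$ with the same normalisation. Indeed, approximate them almost everywhere by admissible functions whose suprema are asymptotically no larger. The corresponding $f_T$ and $g_s$ converge boundedly in $L^1(\Pi)$, and KL is lower semicontinuous. If $\mu_s$ has size at most $b$, we obtain
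\[
\KL(g\mu_T\|\Pi)\le C_r\big(b^2/T^2+\ln\sup g\big).
\]
The choice $g=1$ gives the first bound in \eqref{eq:tails}. If $\mu_T(A)>0$, take $g=\mathbf 1_A/\mu_T(A)$. The left-hand side is then at least $\ln(1/\Pi(A))$, which gives the second bound with $\theta=1/C_r$. We may assume $C_r\ge1$, so that the case $T=s$ is immediate.

\emph{Step 4: the start at time zero.} Let $P^0$ be the velocity in \eqref{eq:zero} for $V=0$, so that $|P_s-P_s^0|\le s\sup|\nabla V|$. Start a second solution at time $s>0$ from $(x+s\xi,P^0_s)$, with $\xi$ independent and uniform in the unit ball, and drive it by the same Brownian motion. Its initial density with respect to $\Pi$ is $O(s^{-d})$, so it has size at most $D(x)+s$ for small $s$. The friction can only reduce the distance between the two solutions, and $\nabla V$ is Lipschitz. By Gr\"onwall's lemma, their difference at time $T$ tends to zero in probability as $s\to0$. The first bound in \eqref{eq:tails} passes to the limit by lower semicontinuity. The second does so for open sets, and then for Borel sets by outer regularity of $\Pi$.
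\end{proof}

\subsection{Overall convergence result}

The renewal argument works for any exponent. We state it in this generality for use in Section \ref{sec:fixed}.

\begin{proposition}[From warm to cold starts]\label{prop:renewal}
Let $\kappa>0$ and $M\ge1$. Suppose that $\chi^2(U_{t,s}\mu\|\Pi)\le M(s/t)^\kappa\chi^2(\mu\|\Pi)$ for all $\mu$ and all $t\ge s\ge D_*$. Then every initial condition of size at most $b$ satisfies
\[
\KL(\mu_t\|\Pi)\le C_{r,\kappa}M(b/t)^\kappa,\qquad t\ge b.
\]
\end{proposition}

\begin{proof}
Let $\mathcal T$ be the set of probability measures $\nu$ with $\nu(A)\le e\,\Pi(A)^\theta$ for all Borel sets $A$. By Proposition \ref{prop:tails}, an initial condition of size at most $b$ has $\mu_b\in\mathcal T$. It therefore suffices to bound
\[
\Xi_T=\sup\big\{(t/s)^\kappa\KL(U_{t,s}\nu\|\Pi):\ \nu\in\mathcal T,\ D_*\le s\le t\le T\big\}
\]
independently of $T$.

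Let $\nu=f\Pi\in\mathcal T$, and set $J=\lceil\max\{1,\ln f,D(q)/D_*\}\rceil$ and $m_j=\nu(J=j)$. Markov's inequality and (L2) give $\Pi(J>j)\le Ce^{-cj}$. Hence
\begin{equation}\label{eq:masses}
m_j\le C_re^{-c_rj}.
\end{equation}
In particular $\KL(\nu\|\Pi)\le\sum_jjm_j\le C_r$, so $\Xi_T$ is finite.

For $m_j>0$, let $\nu_j=\nu(\,\cdot\mid J=j)$ and $n_j=j+\ln(1/m_j)$. Then $\nu_j\le e^{n_j}\Pi$, and $D\le jD_*$ holds $\nu_j$-almost surely. At any time $s\ge D_*$, the law $\nu_j$ thus has size at most $n_js$. We have two estimates for its evolution. The hypothesis gives
\[
m_j\KL(U_{t,s}\nu_j\|\Pi)\le Me^j(s/t)^\kappa .
\]
On the other hand,
\[
\KL(U_{t,s}\nu_j\|\Pi)\le(\Xi_T+n_j)(n_js/t)^\kappa,\qquad s\le t\le T.
\]
For $t\ge n_js$ this holds because $U_{n_js,s}\nu_j\in\mathcal T$. For $t<n_js$ it holds because $\KL(\nu_j\|\Pi)\le n_j$.

By \eqref{eq:masses}, there is $j_0$, depending only on $r$ and $\kappa$, such that $\sum_{j>j_0}m_jn_j^{\kappa+1}\le\frac12$ for every $\nu\in\mathcal T$. Use the first estimate for $j\le j_0$ and the second for $j>j_0$. Convexity of KL gives
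\[
\Xi_T\le Me^{j_0+1}+\tfrac12\Xi_T+\tfrac12 ,
\]
which proves the claim.
\end{proof}

Propositions \ref{prop:warm} and \ref{prop:renewal} cover $t\ge b$, and Proposition \ref{prop:tails} covers $t\le b$. Every initial condition of size at most $b$ therefore satisfies
\begin{equation}\label{eq:size}
\KL(\mu_t\|\Pi)\le C_r\Psi_r(b/t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part i) is \eqref{eq:size} with $b=D(x)$.

For ii), take $V(q)=k^2q^2/2$ on $\R$ with $k\ge\sqrt2/b$. Choose $x$ with $x^2=b^2-k^{-2}\ge b^2/2$, so that $D(x)=b$. The mean solves the noiseless equation, whence $\E Q_t=x\,y(kt)$ with the Bessel profile
\[
y(u)=\Gamma\big(\tfrac{r+1}2\big)(2/u)^{(r-1)/2}J_{(r-1)/2}(u).
\]
As $u\to\infty$, we have $y(u)=c_ru^{-r/2}(\cos(u-\vartheta_r)+O(1/u))$ for a constant phase $\vartheta_r$. Consequently $\sup_{u\ge a}u^2y(u)^2\ge c_r\min\{1,a^{2-r}\}$ for all $a>0$. Since
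\[
\KL(\Law(Q_t)\|\pi)\ge\frac{k^2}2(\E Q_t)^2\ge\frac{b^2}{4t^2}(kt)^2y(kt)^2,
\]
it remains to optimise over $kt\ge\sqrt2\,t/b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For $j\ge0$, let $m_j$ be the probability of $\{2^{j-1}\tau<B\le2^j\tau\}$. Conditioned on this event, the initial law has size at most $b_j=\tau(4^j+\ln(1/m_j))^{1/2}$. Note that $\Psi_r(ca)\le c^r\Psi_r(a)$ for $c\ge1$. By convexity and \eqref{eq:size}, distinguishing which term in $b_j$ is larger,
\[
\KL(\mu_t\|\Pi)\le C_r\sum_jm_j\Psi_r(2^j\tau/t)
+C_r\Psi_r(\tau/t)\sum_{j:\,0<m_j<e^{-4^j}}m_j\ln(1/m_j)^{r/2}.
\]
The last sum is at most $C_r$, and $B\ge\tau$. Both terms are thus bounded by $C_r\E[\Psi_r(B/t)]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BN}]
Let $\widehat\rho$ be the Lebesgue density of $\mu_\tau$. Convexity gives $V(q)\le V(0)+|q||\nabla V(q)|$, so
\[
\ln_+f\le C+\ln_+\widehat\rho+\tfrac12|p|^2+|q||\nabla V(q)| .
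\]
By the Sobolev embedding, $\widehat\rho\in L^{2d/(2d-1)}$, so $\ln_+\widehat\rho$ has all moments under $\mu_\tau$. By H\"older's inequality,
\[
\E\big[(|Q_\tau||\nabla V(Q_\tau)|)^{3/2}\big]\le(\E|Q_\tau|^6)^{1/4}(\E|\nabla V(Q_\tau)|^2)^{3/4}<\infty .
\]
Hence $\E[B^3]<\infty$, and Theorem \ref{thm:general} applies.
\end{proof}

\begin{remark}[Two moments do not suffice]
Let $V(q)=\sqrt{1+q^2}$ on $\R$. Start at time zero from a random $Q_0\ge0$ with $\mathbb P(Q_0>a)=(a\ln a)^{-2}$ for large $a$, so that $\E Q_0^2<\infty$. By \eqref{eq:zero}, $Q_t-Q_0$ is within $t^2$ of a centred Gaussian independent of $Q_0$. Thus $\mathbb P(Q_t>t^2)\ge\frac12\mathbb P(Q_0>2t^2)$, whereas $\pi(q>t^2)\le Ce^{-t^2}$. It follows that $\KL(\Law(Q_t)\|\pi)\ge c(t\ln t)^{-2}$ for large $t$. Any exponent above $2$ therefore requires more than a finite Wasserstein distance.
\end{remark}

\section{The exact exponent for a fixed log-concave target}\label{sec:fixed}

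In this section $V$ is smooth, functions are complex-valued, and constants may depend on $V$ and $d$. The sublevel sets of $H$ are compact, so $\Phi_t$ is a complete smooth flow that preserves $\Pi$. Composition with $\Phi_t$ preserves $C_c^\infty$. The relation $\phi\circ\Phi_t=e^{i\omega t}\phi$ is therefore equivalent to $\A\phi=i\omega\phi$ in distributions. Modes of different frequencies are orthogonal.

\subsection{Modes of the Hamiltonian flow}

Although $\nabla_p$ controls only half of the variables, it gives compactness along trajectories.

\begin{lemma}[Compactness on average]\label{lem:compact}
For every $\delta>0$ there are a finite-rank orthogonal projection $\sE$ on $L^2(\Pi)$ and constants $C_\delta,t_\delta$ such that
\[
\int_I\|(1-\sE)f_t\|^2\dd t\le C_\delta+\delta\int_I\big(1+\|\nabla_pf_t\|^2\big)\dd t
\]
for every compact interval $I\subset[t_\delta,\infty)$, provided that $\|f_t\|\le1$ and that $f_t$ is either a solution or of the form $e^{-i\omega t}\phi$ for a mode $\phi$ of frequency $\omega$.
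\end{lemma}

\begin{proof}
See Appendix \ref{app:compact}.
\end{proof}

Letting $|I|\to\infty$ shows that every mode satisfies $\|(1-\sE)\phi\|^2\le\delta(\|\phi\|^2+\|\nabla_p\phi\|^2)$. Any set of modes on which $\|\phi\|^2+\|\nabla_p\phi\|^2$ is bounded is therefore precompact in $L^2(\Pi)$, whatever their frequencies.

Let $\mathcal M_\omega$ consist of zero and the modes of frequency $\omega$. On this space the form $\|\nabla_p\phi\|^2$ is closed and, by the above, has an orthonormal eigenbasis. The union of these bases over $\omega$ is orthonormal, so precompactness allows only finitely many eigenvalues below any level. The union is infinite, because centred smooth compactly supported functions of $H$ belong to $\mathcal M_0$. We obtain orthonormal modes $\phi_j$ of frequencies $\omega_j$, whose closed span contains all modes, such that
\begin{equation}\label{eq:basis}
\langle\nabla_p\psi,\nabla_p\phi_j\rangle=\lambda_j\langle\psi,\phi_j\rangle
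\quad\text{for all }\psi\in\mathcal M_{\omega_j},
\qquad\lambda(V)=\lambda_1\le\lambda_2\le\dots\to\infty .
\end{equation}
In particular, the infimum in \eqref{eq:lambda} is attained.

\subsection{Averaging over one doubling of time}

\begin{proposition}[Averaging]\label{prop:avg}
Let $s_n\to\infty$, and let $f^n$ be mean-zero solutions on $[s_n,\infty)$ with $\|f^n_{s_n}\|\le1$. Suppose that $|\langle f^n_{s_n},\phi_j\rangle|\to a_j$ for every $j$. Then
\[
|\langle f^n_{\sigma s_n},\phi_j\rangle|\to\sigma^{-r\lambda_j}a_j\quad(1\le\sigma\le2),
\qquad
\|f^n_{2s_n}\|^2\to\sum_j2^{-2r\lambda_j}a_j^2 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:energy},
\begin{equation}\label{eq:H1}
\frac1{s_n}\int_{s_n}^{2s_n}\|\nabla_pf^n_t\|^2\dd t\le\frac1r\le1 .
\end{equation}

\emph{Step 1: the coefficients.} Fix $j$ and put $F^n_\sigma=e^{i\omega_j\sigma s_n}f^n_{\sigma s_n}$. By \eqref{eq:H1}, $F^n$ and $\nabla_pF^n$ are bounded in $L^2(\dd\sigma\otimes\Pi)$ on $(1,2)\times\R^{2d}$. Equation \eqref{eq:FP} becomes
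\[
(\A-i\omega_j)F^n=-\frac1{s_n}\Big(\partial_\sigma F^n+\frac r\sigma NF^n\Big),
\]
and the right-hand side tends to zero in distributions. Every weak limit point $F$ thus has $F_\sigma\in\mathcal M_{\omega_j}$ for almost every $\sigma$. By \eqref{eq:basis},
\[
\varepsilon_n(\sigma)=\langle\nabla_pF^n_\sigma,\nabla_p\phi_j\rangle-\lambda_j\langle F^n_\sigma,\phi_j\rangle
\]
tends to zero weakly in $L^2(1,2)$. Testing the equation against $\phi_j$, with the cutoffs of Appendix \ref{app:approx}, gives
\[
\frac{\dd}{\dd\sigma}\big(\sigma^{r\lambda_j}\langle F^n_\sigma,\phi_j\rangle\big)=-r\sigma^{r\lambda_j-1}\varepsilon_n(\sigma).
\]
Integration proves the first claim.

\emph{Step 2: only modes survive.} Consider the positive operators
\[
\Gamma_n\psi=\frac1{s_n}\int_{s_n}^{2s_n}\langle\psi,f^n_t\rangle f^n_t\dd t,\qquad\Tr\Gamma_n\le1 .
\]
It suffices to argue along a subsequence on which $\Gamma_n$ converges in the weak operator topology, say to $\Gamma$. Lemma \ref{lem:compact} and \eqref{eq:H1} give $\limsup_n\Tr((1-\sE)\Gamma_n)\le2\delta$. As $\sE$ has finite rank and $\delta$ is arbitrary, $\Tr\Gamma_n\to\Tr\Gamma$. Also $\|\nabla_p\Gamma_n\psi\|\le\|\psi\|$ by \eqref{eq:H1}, so every function in the range of $\Gamma$ has mean zero and a square-integrable velocity gradient.

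For $\psi\in C_c^\infty$ and $\psi_a=\psi\circ\Phi_{-a}$, we have
\[
\frac{\dd}{\dd a}\langle f^n_{t+a},\psi_a\rangle=-\gamma_{t+a}\langle f^n_{t+a},N\psi_a\rangle=O(1/s_n),
\]
uniformly for $t\ge s_n$ and bounded $a\ge0$. Hence $\langle\Gamma\psi_a,\psi_a\rangle=\langle\Gamma\psi,\psi\rangle$, which means that $\Gamma$ commutes with the unitary group of the flow. Each eigenspace of $\Gamma$ with positive eigenvalue is then finite-dimensional and invariant under this group, and so is spanned by modes. By Step 1,
\[
\int_1^2\|f^n_{\sigma s_n}\|^2\dd\sigma=\Tr\Gamma_n\to\sum_j\langle\Gamma\phi_j,\phi_j\rangle=\int_1^2y(\sigma)\dd\sigma,
\qquad y(\sigma)=\sum_j\sigma^{-2r\lambda_j}a_j^2 .
\]
Bessel's inequality gives $\liminf_n\|f^n_{\sigma s_n}\|^2\ge y(\sigma)$ for each $\sigma\in[1,2]$. Therefore $\|f^n_{\sigma s_n}\|^2\to y(\sigma)$ in $L^1(1,2)$. These functions are non-increasing and $y$ is continuous, so $\limsup_n\|f^n_{2s_n}\|^2\le y(2)$ as well.
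\end{proof}

\subsection{Overall convergence result}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $\lambda=\lambda(V)$, and let $\lambda'$ be the smallest $\lambda_j$ above $\lambda$. Put $\alpha=2^{-r\lambda}$ and $\alpha'=2^{-r\lambda'}<\alpha$. Let $\sE_*$ project onto the finite-dimensional span of the minimisers in \eqref{eq:lambda}. Proposition \ref{prop:avg} and a subsequence argument give $\varepsilon_s\to0$ such that all mean-zero solutions satisfy
\begin{equation}\label{eq:cone}
\big|\|\sE_*f_{2s}\|-\alpha\|\sE_*f_s\|\big|\le\varepsilon_s\|f_s\|,\qquad
\|(1-\sE_*)f_{2s}\|\le\alpha'\|(1-\sE_*)f_s\|+\varepsilon_s\|f_s\| .
\end{equation}

i) By \eqref{eq:cone}, $\|f_{2s}\|\le(\alpha+2\varepsilon_s)\|f_s\|$. The hypothesis of Proposition \ref{prop:renewal} thus holds for every $0<\kappa<2r\lambda$, with some finite $M$. Both kinds of initial condition have finite size, so the claim follows.

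ii) Let $\tau$ be so large that $4\varepsilon_s\le\alpha-\alpha'$ for $s\ge\tau$. By \eqref{eq:cone}, the cone $\{\|(1-\sE_*)f\|\le\|\sE_*f\|\}$ of mean-zero functions is preserved by $U_{2s,s}$ for $s\ge\tau$. Within it, $\|\sE_*f_{2s}\|\ge(\alpha-2\varepsilon_s)\|\sE_*f_s\|$. Every nonzero solution that starts in the cone at time $\tau$ therefore has $\|f_t\|^2\ge t^{-2r\lambda+o(1)}$.

The range of $\sE_*$ is closed under complex conjugation, so the interior of the cone contains a real function, and hence a bounded real function $\psi$. For small $\epsilon>0$, $1+\epsilon\psi$ is a probability density. Restricting it to a large ball and normalising gives a bounded, compactly supported density $F_\tau$ such that $F_\tau-1$ is still nonzero and in the cone. With $M=\sup F_\tau$, we have $F_t\le M$ for all $t$. Since $a\ln a-a+1\ge(a-1)^2/(2M)$ on $[0,M]$,
\[
\KL(F_t\Pi\|\Pi)\ge\frac{\|F_t-1\|^2}{2M}\ge t^{-2r\lambda+o(1)} .
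\]
Part i) gives the matching upper bound.

iii) The mode $H-\int H\dd\Pi$ has quotient $d/(d/2+\Var_\pi V)<2$. If $\phi$ has frequency zero, Lemma \ref{lem:bochner} gives $\|\phi^{(0)}\|^2\le2\|\phi^{(2)}\|^2$, and so
\[
\|\phi\|^2\le2\|\phi^{(2)}\|^2+\sum_{n\ge1}\|\phi^{(n)}\|^2\le\tfrac32\|\nabla_p\phi\|^2 .
\]
If $\phi$ has frequency $\omega\ne0$, then $R\phi$ has frequency $-\omega$, so $\langle R\phi,\phi\rangle=0$. By \eqref{eq:parity},
\[
2\|\nabla_p\phi\|^2\ge\|\phi\|^2+4\|\phi^{(\ge2)}\|^2 .
\]
This proves the stated bounds.

Suppose that $\lambda=\frac12$. A minimiser then has $\omega\ne0$ and $\phi^{(\ge2)}=0$, that is, $\phi=a(q)+p\cdot\beta(q)$. Comparing powers of $p$ in $\A\phi=i\omega\phi$ gives, in distributions,
\[
\nabla a=i\omega\beta,\qquad\nabla\beta+(\nabla\beta)^T=0,\qquad-\beta\cdot\nabla V=i\omega a .
\]
The first two identities show that $\beta$ is constant, and the third that it is nonzero. Differentiating the third gives $\nabla^2V\beta=\omega^2\beta$ everywhere. Taking real or imaginary parts, we find a unit vector $e\in\R^d$ with $\nabla(e\cdot\nabla V)=\omega^2e$. Hence $V$ is the sum of $\frac{\omega^2}2(e\cdot q-c)^2$ and a function of the orthogonal coordinates, so $\pi$ has a Gaussian factor. Conversely, for such a potential $e\cdot p+i\omega(e\cdot q-c)$ is a mode with quotient $\frac12$.
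\end{proof}

\begin{remark}[Power potentials]\label{rem:power}
Let $V(q)=q^{2k}$ on $\R$, with $k\ge2$ an integer. The period of an orbit is strictly monotone in its energy. A mode of nonzero frequency would be carried by countably many orbits, so every mode is a function $g(H)$. Under $\Pi$, the variables $p^2/2$ and $V(q)$ are independent and gamma distributed, with shapes $\frac12$ and $\frac1{2k}$. Hence $\E[p^2\mid H]=\frac{2k}{k+1}H$. The Poincar\'e inequality $\Var g(H)\le\E[H|g'(H)|^2]$ for the gamma law \cite[Section 2.7]{BGL} is an equality for affine $g$. We conclude that $\lambda(V)=\frac{2k}{k+1}$, so the exponent is $4rk/(k+1)$.
\end{remark}

\section{Appendix}

\subsection{Well-posedness and approximation}\label{app:approx}

Up to the first time at which $|Q_t|$ reaches a level $k$, the law of \eqref{eq:UL} or \eqref{eq:zero} is obtained from the case $V=0$ by Girsanov's theorem with a bounded drift. It therefore exists and is unique. There is no explosion, since $H$ has compact sublevel sets and its It\^o drift $\gamma_t(d-|P_t|^2)$ is at most $d\gamma_t$.

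\paragraph{Reduction to regular potentials.} Convexity and integrability imply $V(q)\ge a|q|-a'$ for some $a>0$. Let $V_n$ be the convolution of $\inf_y\{V(y)+n|q-y|\}$ with an even mollifier of radius $1/n$. For $n\ge a$, it is convex and regular and obeys the same lower bound. Moreover $V_n\to V$ in $C^1_{\rm loc}$. Hence $\Pi_n\to\Pi$ in total variation and $D_n\to D$ uniformly.

For a fixed initial condition, Girsanov's theorem bounds the KL divergence between the stopped path laws for $V$ and $V_n$ up to time $t$ by $\frac{t^2}{8r}\sup_{|q|\le k}|\nabla V-\nabla V_n|^2$. Letting $n\to\infty$ and then $k\to\infty$, the laws at time $t$ converge in total variation. In particular, $\Pi$ is invariant.

An initial condition of size at most $b$ for $V$ has bounded support in $q$, and so has size at most $b+o(1)$ for $V_n$. Proposition \ref{prop:tails} thus passes to the limit, by convergence in total variation and joint lower semicontinuity of KL.

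If $\mu$ has a bounded, compactly supported density, then $\chi^2(\mu\|\Pi_n)\to\chi^2(\mu\|\Pi)$. Proposition \ref{prop:warm} passes to the limit for such $\mu$ by joint lower semicontinuity of $\chi^2$, and extends to all $\mu$ by density in $L^2(\Pi)$.

\paragraph{Smooth potentials.} If $V$ is smooth and $f_s\in L^2(\Pi)$, then $f_t$ is smooth in $(t,q,p)$ for $t>s$ by H\"ormander's theorem \cite{Hor}. As $t\downarrow s$, it converges to $f_s$ weakly, and hence strongly because $\|f_t\|\le\|f_s\|$. Integrations by parts are justified with the cutoffs $\chi_n=\chi((H-\min H)/n)$, where $\chi\in C_c^\infty(\R;[0,1])$ equals one near zero. They have compact support and satisfy $\A\chi_n=0$ and $|\nabla_p\chi_n|\le Cn^{-1/2}$. For example,
\[
\frac{\dd}{\dd t}\|\chi_nf_t\|^2=-2\gamma_t\big(\|\nabla_p(\chi_nf_t)\|^2-\|f_t\nabla_p\chi_n\|^2\big),
\]
which yields \eqref{eq:energy} as $n\to\infty$.

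\subsection{Proofs of Lemmas \ref{lem:bochner} and \ref{lem:acc}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:bochner}]
Let $L=\Delta-\nabla V\cdot\nabla$ and $\psi\in C_c^\infty(\R^d)$. Then $\A\psi=p\cdot\nabla\psi$ and $\A^2\psi=L\psi+(pp^T-I_d):\nabla^2\psi$. The last term has Hermite degree two and norm $\sqrt2\|\nabla^2\psi\|$. From $\langle F,\A^2\psi\rangle=-\langle\A F,\A\psi\rangle$ we get
\[
|\langle F^{(0)},L\psi\rangle|\le\sqrt2\,\|F^{(2)}\|\|\nabla^2\psi\|+\|(\A F)^{(1)}\|\|\nabla\psi\| .
\]
Bochner's identity $\|L\psi\|^2=\|\nabla^2\psi\|^2+\langle\nabla^2V\nabla\psi,\nabla\psi\rangle$ gives $\|\nabla^2\psi\|\le\|L\psi\|$, and (L1) gives $\|\nabla\psi\|\le CD_*\|L\psi\|$. The operator $L$ is essentially self-adjoint on $C_c^\infty$ \cite[Section 3.2]{BGL}, and its kernel consists of the constants. The functions $L\psi$ are therefore dense among the mean-zero functions in $L^2(\pi)$, and the claim follows.
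\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:acc}]
Let $v_t(q)$ and $\Sigma_t(q)$ be the conditional mean and covariance of $p$ under $h_t\Pi$. We drop the time index when convenient. The zeroth and first velocity moments of \eqref{eq:tilted} read
\[
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad
a:=\partial_tv+(v\cdot\nabla)v=-\nabla V-\gamma v+2\gamma\E_t[u\mid q]-\frac{\nabla\cdot(\rho\Sigma)}\rho .
\]
Since $V$ is regular and $h_t\in C_b^\infty$ is bounded below, the fields $v$, $\nabla v$, $\Sigma$ and $a$ are bounded on $[s,T]\times\R^d$. The flow $X_t$ of $v$ with $X_s=\mathrm{Id}$ is thus a $C^2$ curve in $L^2(\rho_s;\R^d)$. It pushes $\rho_s$ to $\rho_t$, and $\dot X_t=v_t(X_t)$, $\ddot X_t=a_t(X_t)$.

Now $w_t$ is the minimum of $\frac12\int|X_t-Y|^2\dd\rho_s$ over all maps $Y$ that push $\rho_s$ to $\pi$, and it is attained at $Y=S_t\circ X_t$. These functions of $t$ have first and second derivatives bounded uniformly in $Y$. So $w$ is Lipschitz and semiconcave, and hence twice differentiable almost everywhere. At such a time, the function with $Y=S_t\circ X_t$ touches $w$ from above, which gives
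\begin{equation}\label{eq:touch}
\dot w=\int(q-S)\cdot v\dd\rho,\qquad
\ddot w\le\int\big(|v|^2+(q-S)\cdot a\big)\dd\rho .
\end{equation}

By convexity of $V$ and (L3),
\[
-\int(q-S)\cdot\nabla V\dd\rho\le\int V\dd\pi-\int V\dd\rho
=-\KL(\rho\|\pi)+\int\ln\det\nabla S\dd\rho .
\]
The matrix $\rho\Sigma$ is positive semidefinite, so (L3) also gives
\[
-\int(q-S)\cdot\nabla\cdot(\rho\Sigma)\dd q\le\int\Sigma:(I_d-\nabla S)\dd\rho .
\]
Here we integrate by parts against cutoffs that increase to one and have gradients of size $O(1/n)$. The resulting error vanishes because $\Sigma$ is bounded and $q-S\in L^2(\rho)$.

Applying $\ln z\le z-1$ to the eigenvalues of $\Sigma^{1/2}\nabla S\,\Sigma^{1/2}$ shows that $\ln\det\nabla S-\Sigma:\nabla S\le-d-\ln\det\Sigma$. Inserting these three bounds into \eqref{eq:touch} yields
\[
\ddot w+\gamma\dot w\le-\KL(\rho\|\pi)+\int\big(|v|^2+\Tr\Sigma-d-\ln\det\Sigma\big)\dd\rho+2\gamma\E_t[(q-S)\cdot u].
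\]
The integrand equals $2\KL(\mathcal N(v,\Sigma)\|\mathcal N(0,I_d))$. Gaussians maximise entropy for a given covariance, so the integral is at most $2K$. As $\KL(\rho\|\pi)=\mathcal E-K$, this proves the second-order bound. It also shows that $\int|v|^2\dd\rho\le2K\le2\mathcal E$, which gives $|\dot w|\le2\sqrt{w\mathcal E}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:compact}}\label{app:compact}

Write $\Theta=\int_I(1+\|\nabla_pf_t\|^2)\dd t$ and take $t_\delta\ge1$. For a mode, $f_t$ solves \eqref{eq:FP} with $\gamma_t$ replaced by zero, and we use this convention below. After a translation, $V$ is minimal at the origin.

\emph{Step 1: large velocities.} Gaussian integration by parts and Young's inequality give $\int|p|^2|f|^2\dd\Pi\le2d\|f\|^2+4\|\nabla_pf\|^2$. Therefore
\begin{equation}\label{eq:ptail}
\int_I\!\int|p|^2|f_t|^2\dd\Pi\dd t\le C\Theta .
\end{equation}

\emph{Step 2: large positions.} For $M,\varrho\ge1$, set
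\[
\psi(q)=\frac q{\sqrt{\varrho^2+|q|^2}},\qquad
\beta(q,p)=M\arctan\frac{p\cdot\psi(q)}M .
\]
Then $|\beta|\le2M$ and $|\nabla_p\beta|\le1$, and $\nabla\psi$ has operator norm at most $1/\varrho$. Convexity gives $q\cdot\nabla V\ge V(q)-V(0)$. Thus $\psi\cdot\nabla V\ge0$ everywhere. For large $\varrho$, the linear growth of $V$ also gives $\psi\cdot\nabla V\ge2c$ on $\{|q|\ge\varrho\}$, with $c>0$ independent of $\varrho$. Consequently
\[
-\A\beta=\frac{\psi\cdot\nabla V-p^T\nabla\psi\,p}{1+(p\cdot\psi/M)^2}
\ge c\,\mathbf 1_{\{|q|\ge\varrho,\,|p|\le M\}}-\frac{|p|^2}\varrho .
\]
With the cutoffs of Appendix \ref{app:approx},
\[
\frac{\dd}{\dd t}\int\chi_n\beta|f_t|^2\dd\Pi
=\int\chi_n(\A\beta)|f_t|^2\dd\Pi
-2\gamma_t\operatorname{Re}\langle\nabla_pf_t,\nabla_p(\chi_n\beta f_t)\rangle .
\]
For a mode, this identity expresses the invariance of $|\phi|^2$ under the flow. The last term is bounded in absolute value by $CM\gamma_t(1+\|\nabla_pf_t\|^2)$. We integrate over $I$, let $n\to\infty$ and use \eqref{eq:ptail}. With $\Omega=\{|q|\le\varrho,\,|p|\le M\}$, this gives
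\begin{equation}\label{eq:tight}
\int_I\!\int_{\Omega^c}|f_t|^2\dd\Pi\dd t\le CM+C\Big(\frac1{M^2}+\frac1\varrho+\frac M{t_\delta}\Big)\Theta .
\end{equation}
Choose $M$, then $\varrho$ and $t_\delta$, so that the coefficient of $\Theta$ is at most $\delta/4$.

\emph{Step 3: local regularity.} Take $\xi\in C_c^\infty(\R^{2d};[0,1])$ equal to one on $\Omega$. Put $\vartheta(t)=\min\{1,\operatorname{dist}(t,\R\setminus I)\}$ and $F=\vartheta\xi f$, extended by zero. By \eqref{eq:FP},
\[
(\partial_t+p\cdot\nabla_q)F=G_0+\nabla_p\cdot G_1,
\]
where $F$, $\nabla_pF$, $G_0$ and $G_1$ have squared norms at most $C_\xi\Theta$ in $L^2(\R^{1+2d})$. Bouchut's hypoelliptic estimate \cite[Theorem 1.3]{Bou} bounds the $L^2(\R^{1+2d})$ norm of $(-\Delta_q)^{1/6}F$ by a constant times the sum of these four norms. Hence
\[
\int_I\|F_t\|^2_{H^{1/3}(\R^{2d})}\dd t\le C_\xi\Theta .
\]
All $F_t$ are supported in one compact set. By Rellich's theorem, there is a finite-rank orthogonal projection $\sE$, independent of $f$ and $I$, with $\int_I\|(1-\sE)F_t\|^2\dd t\le\delta\Theta/4$. Finally,
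\[
\|(1-\sE)f_t\|^2\le2\|(1-\sE)F_t\|^2+2\|f_t-F_t\|^2,
\]
and $\vartheta=1$ outside a subset of $I$ of length at most two. The lemma now follows from \eqref{eq:tight}. \qed

\begin{thebibliography}{99}
\small

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BHN} H. Berestycki, F. Hamel and N. Nadirashvili. Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena. \emph{Comm. Math. Phys.} 253, 2005.

\bibitem{Bob} S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1999.

\bibitem{Bor} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.

\bibitem{BN} A. Borkowski and N. N\"usken. The Fenchel game of underdamped Langevin dynamics: insights into accelerated convergence. arXiv:2609.07812, 2026.

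\bibitem{Bou} F. Bouchut. Hypoelliptic regularity in kinetic equations. \emph{J. Math. Pures Appl.} 81, 2002.

\bibitem{CLW} Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247, 2023.

\bibitem{CKRZ} P. Constantin, A. Kiselev, L. Ryzhik and A. Zlato\v s. Diffusion and mixing in fluid flow. \emph{Ann. of Math.} 168, 2008.

\bibitem{DMS} J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.

\bibitem{FLL} Z. Fan, B. Li and J. Lu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. arXiv:2604.10068, 2026.

\bibitem{FHPS} B. Franke, C.-R. Hwang, H.-M. Pai and S.-J. Sheu. The behavior of the spectral gap under growing drift. \emph{Trans. Amer. Math. Soc.} 362, 2010.

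\bibitem{HHS} F. H\'erau, M. Hitrik and J. Sj\"ostrand. Tunnel effect and symmetries for Kramers--Fokker--Planck type operators. \emph{J. Inst. Math. Jussieu} 10, 2011.

\bibitem{Hor} L. H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.} 119, 1967.

\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 1995.

\bibitem{LL} B. Li and J. Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083, 2026.

\bibitem{Lu} J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

\bibitem{McC} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.

\bibitem{Mon} P. Monmarch\'e. Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186, 2026.

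\bibitem{SBC} W. Su, S. Boyd and E. J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem{Sun} L. Sun. Optimal long-time derivative estimates for underdamped Langevin dynamics. arXiv:2611.25961, 2026.

\bibitem{YWZ} X. Ye, Y. Wang and Z. Zhang. Asymptotic variance and quantitative central limit theorem for underdamped Langevin dynamics on Riemannian manifolds. arXiv:2611.40263, 2026.

\end{thebibliography}
\end{document}
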